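# A Short Proof of Rate Preservation for EVT-Based Distributionally Robust Tail Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deo (2025) showed that a $\phi$-divergence ball preserves the growth rate of a tail risk measure when $\phi$ grows fast enough and the center is extrapolated by Extreme Value Theory (EVT). We give a short proof of this theorem, for both heavy and Weibull-type tails and uniformly over the tuning parameters. One application of Hölder's inequality bounds the high quantiles of every law in the ball by slightly higher quantiles of the center, and these are explicit. No worst-case distribution or probability has to be computed. The same argument proves the almost sure, data-driven version of the theorem. It needs only that $\phi$ outgrow every power, and we show that for convex $\phi$ this condition is also necessary.

## 1. Introduction

A risk figure computed from one fitted model inherits the errors of that model. Distributionally Robust Optimization (DRO) protects against such errors by reporting the largest risk over an *ambiguity set* of nearby laws. For rare losses this protection can be expensive. A small ball may contain much heavier tails than its center, and the reported risk then grows faster than the true risk as the tail level $\beta$ tends to $0$.

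Deo [7] constructed ambiguity sets, called rate-preserving extreme-value DRO (RPEV-DRO), that avoid this inflation. This paper simplifies the analysis of that construction. *First*, we give a short proof of its main guarantee, [7, Theorem 5.1]. *Second*, we deduce the data-driven guarantee, [7, Theorem 5.2], from the same calculation. *Finally*, we determine which convex divergences the construction can use.

**Measures of tail risk:** As in [7], the risk $\rho_{1-\beta}(P)$ is a weighted average of the quantiles of $P$ above level $1-\beta$. Constant weights give Conditional Value-at-Risk (CVaR). The weights need not be monotone, so coherence is not assumed.

### 1.1. Main Contributions

The proof in [7] starts from the exact equation for the worst-case probability of a tail event [4]. It expands the solution uniformly in the tuning parameters and inverts the expansion to obtain worst-case quantiles. A separate criterion then converts quantile estimates into risk estimates. Two questions arise.

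- **(Q1) Method.** Does a first-order conclusion require sharp worst-case probabilities?
- **(Q2) Scope.** Which property of $\phi$ is responsible for rate preservation?

**i) A short proof of rate preservation.** The answer to (Q1) is no. Suppose $\phi$ outgrows every power, and fix $a>1$. Hölder's inequality shows that, for small $s$, the $(1-s)$-quantile of any law in the ball is at most the $(1-s^a)$-quantile of the center. How small $s$ must be does not depend on the center, so a center that moves with $\beta$ causes no extra work. We integrate this bound and let $a\downarrow1$.

**ii) Data-driven guarantee.** The calculation uses only three numbers: the threshold of the nominal tail, the mass beyond it, and its index. The mass has to be correct only on a logarithmic scale. A rough count of exceedances therefore suffices for the almost sure result.

**iii) The exact growth condition.** Neither convexity nor smoothness of $\phi$ enters the proof. For convex $\phi$, super-polynomial growth is necessary as well as sufficient, which answers (Q2). The same bounds recover the inflation rates for polynomial divergences in [7, Theorem 4.1].

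### 1.2. Divergence bounds for tail risks

The ingredients of our proof are known. The Hölder bound on the probability of an event is the Rényi change-of-measure inequality; see Atar, Chowdhary and Dupuis [1, (2.9)]. Birrell et al. [3] use Rényi bounds to design ambiguity sets for rare events. Jiang and Guan [9] show that a chance constraint over a $\phi$-divergence ball is a nominal chance constraint at an adjusted level, and Deo and Murthy [8] study the resulting scaling at high reliability. Lemma 3.1 below is a crude form of this level adjustment.

Worst-case tails around a fixed center, including the exponent $p/(p-1)$ for divergences of order $p$, were obtained by Blanchet, He and Murthy [4] and by Birghila, Aigner and Engelke [2]. Our lower bound uses a two-valued likelihood ratio, as in [4]. The tailoring of $\phi$ to the nominal tail is studied in [10, 11]. Extrapolation from an intermediate quantile goes back to Weissman [14], and the logarithmic parametrization of quantiles used here appears in de Valk [6]. Pardhi and Deo [13] develop a related EVT design for portfolios under Wasserstein ambiguity.

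The construction and its guarantees are due to [7], which contains the only earlier proof that we know. Our contribution is to show that the crude level adjustment already yields those guarantees in full. Table 1 compares the two arguments. We use no result of [7] in our proofs.

**Table 1.** Comparison of the two proofs of rate preservation.

| Step | Deo [7] | This paper |
|---|---|---|
| Probabilities in the ball | Exact worst-case equation and a uniform Taylor expansion | Hölder's inequality |
| Quantiles in the ball | Inversion of a uniformly regularly varying family | Definition of a quantile |
| Integration, Weibull-type tails | Split at $\beta^q$ and incomplete gamma asymptotics | Dominated convergence |
| Risk under the true law | Separate lemma | Same inequality as the robust risk |
| Conditions on $\phi$ | Convex, twice differentiable, $\log\phi$ regularly varying with positive index | Super-polynomial growth |

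**Structure of Paper:** Section 2 sets out the assumptions and Section 3 gives the quantile bound. Section 4 states the main theorem and its data-driven version. Section 5 treats divergences of slower growth. All proofs are in Appendix A, and the main theorem needs only the first three of them.

**Notation:** Let $\mathcal M(\mathbb R)$ be the set of probability laws on $\mathbb R$. For $P\in\mathcal M(\mathbb R)$, put $\bar F_P(z)=P((z,\infty))$, $\Lambda_P=-\log\bar F_P$ and $v_{1-s}(P)=\inf\{z:\bar F_P(z)\le s\}$. For nondecreasing $f$, put $f^\leftarrow(x)=\inf\{z:f(z)\ge x\}$. We write $x\sim y$ if $x/y\to1$, and $\rho(\mathcal P)=\sup_{P\in\mathcal P}\rho(P)$. Throughout,
$$b=\log(1/\beta),\qquad V_P(x)=v_{1-e^{-x}}(P)=\Lambda_P^\leftarrow(x)\quad(x>0).$$

## 2. Problem Setup and Modeling Assumptions

**Definition 1.** A measurable, eventually positive function $f$ is *regularly varying* with index $\alpha$, written $f\in\mathrm{RV}(\alpha)$, if $f(\lambda x)/f(x)\to\lambda^\alpha$ as $x\to\infty$ for every $\lambda>0$.

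We use four textbook properties of $f\in\mathrm{RV}(\alpha)$ [5, Theorem B.1.4 and Proposition B.1.9].

- **(R1)** $\log f(x)/\log x\to\alpha$.
- **(R2)** The convergence in Definition 1 is locally uniform in $\lambda\in(0,\infty)$.
- **(R3)** (Potter's bound.) For $a>1$ and $d>\alpha$, we have $f(y)\le a f(x)(y/x)^d$ whenever $y\ge x$ and $x$ is large enough.
- **(R4)** If $f$ is nondecreasing and $\alpha>0$, then $f^\leftarrow\in\mathrm{RV}(1/\alpha)$ and $f(f^\leftarrow(x))\sim f^\leftarrow(f(x))\sim x$.

### 2.1. Problem Formulation

Let $\phi:[0,\infty)\to[0,\infty]$ be a Borel function with $\phi(1)=0$. The ball of radius $\delta\ge0$ around $S\in\mathcal M(\mathbb R)$ is
$$\mathcal B_{\phi,\delta}(S)=\Big\{P\in\mathcal M(\mathbb R):\ P\ll S,\ \int\phi\Big(\frac{dP}{dS}\Big)\,dS\le\delta\Big\}.\tag{1}$$
It always contains $S$. We compare the worst-case risk over such a ball with the risk under a fixed data-generating law $Q$.

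### 2.2. Assumptions on Risk Measure

The following assumption is in force throughout.

**Assumption 1 (Tail-Weighted Quantiles).** The weight $w:(0,1]\to[0,\infty)$ has integral $1$, and $w(t)\sim t^\kappa\ell(1/t)$ as $t\downarrow0$ for some $\kappa>-1$ and $\ell\in\mathrm{RV}(0)$. The risk measure is
$$\rho_{1-\beta}(P)=\int_0^1w(t)\,v_{1-\beta t}(P)\,dt.\tag{2}$$

Let $T$ have density $w$, and set $Y=\log(1/T)\ge0$. Then (2) becomes
$$\rho_{1-\beta}(P)=E\,V_P(b+Y).\tag{3}$$
By (R1), $w(t)=t^{\kappa+o(1)}$ as $t\downarrow0$. Hence
$$E\,e^{\lambda Y}=\int_0^1t^{-\lambda}w(t)\,dt<\infty\qquad\text{for all }\lambda<\kappa+1.\tag{4}$$
Since $\kappa+1>0$, all moments of $Y$ are finite.

### 2.3. Assumptions on Tail Behavior

The law $Q$ satisfies one of the following for some $\gamma>0$. It may have atoms.

**Assumption 2 (Heavy Tails).** $\bar F_Q\in\mathrm{RV}(-\gamma)$ and $1/\gamma<\kappa+1$.

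**Assumption 3 (Weibull-Type Tails).** $\Lambda_Q\in\mathrm{RV}(\gamma)$.

Under Assumption 2, apply (R4) and (R1) to $f=1/\bar F_Q$, noting that $V_Q(x)=f^\leftarrow(e^x)$. Under Assumption 3, apply (R4) to $f=\Lambda_Q$. As $x,z\to\infty$, this gives
$$\log V_Q(x)\sim x/\gamma\quad\text{and}\quad\Lambda_Q(z)\sim\gamma\log z\qquad\text{under Assumption 2},\tag{5}$$
$$V_Q\in\mathrm{RV}(1/\gamma)\quad\text{and}\quad V_Q(\Lambda_Q(z))\sim z\qquad\text{under Assumption 3},\tag{6}$$
$$\Lambda_Q(V_Q(x))\sim x\qquad\text{in both cases}.\tag{7}$$

## 3. Quantile Inflation in Divergence Based DRO

The next lemma contains everything that the main theorem needs about the ambiguity set.

**Lemma 3.1 (Upper Bound for Robust Risk).** *Let $m>1$, $a>m/(m-1)$ and $\bar\delta\in[0,\infty)$. Suppose that $\phi(z)\ge z^m$ for all large $z$. There is an $x_0>0$, depending only on $(\phi,m,a,\bar\delta)$, such that for every $S\in\mathcal M(\mathbb R)$ and $\delta\in[0,\bar\delta]$,*
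$$V_P(x)\le V_S(ax)\qquad\text{for all }P\in\mathcal B_{\phi,\delta}(S)\text{ and }x\ge x_0.$$
*Consequently, whenever $b\ge x_0$,*
$$V_S(b)\ \le\ \rho_{1-\beta}(S)\ \le\ \rho_{1-\beta}(\mathcal B_{\phi,\delta}(S))\ \le\ E\,V_S\big(a(b+Y)\big).\tag{8}$$

Robustification therefore multiplies the logarithmic tail level by at most $a$. The radius affects only the point $x_0$ from which this is true.

## 4. Analysis of Rate-Preserving DRO Formulations

### 4.1. Rate-Preserving EVT Design

**Choice of nominal distribution:** Let $u,h,g>0$. We say that a law $R$ has an *extrapolated tail with parameters $(u,h,g)$* if, for all $z\ge u$,
$$\bar F_R(z)=\begin{cases}e^{-h}(z/u)^{-g}&\text{under Assumption 2},\\ \exp\{-h(z/u)^g\}&\text{under Assumption 3}.\end{cases}\tag{9}$$
Here $u$ is the threshold, $e^{-h}$ is the mass beyond it, and $g$ is the index. Whatever $R$ looks like below $u$, its quantiles for $x>h$ are
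$$V_R(x)=\begin{cases}u\,e^{(x-h)/g}&\text{under Assumption 2},\\ u\,(x/h)^{1/g}&\text{under Assumption 3}.\end{cases}\tag{10}$$

For $\theta\in(0,1)$ and small $\beta$, put $\beta_0=\beta^\theta$ and $u=v_{1-\beta_0}(Q)$. The nominal law $Q_\beta^{(\theta)}$ of [7] agrees with $Q$ on $(-\infty,u]$ and has an extrapolated tail with parameters $(u,\Lambda_Q(u),\gamma)$. Its mass beyond $u$ is $\bar F_Q(u)$. This equals $\beta_0$ if $Q$ has no atom at $u$, and follows the convention of [7] otherwise.

**Choice of divergence function:** We impose only a lower bound on growth.

**Assumption 4 (Super-Polynomial Growth).** For every $m>1$, we have $\phi(z)\ge z^m$ for all large $z$.

Under Assumption 4, the bound (8) is available for *every* $a>1$. The divergences allowed in [7, Theorem 5.1] are all covered. They are convex with $\phi(1)=\phi'(1)=0$, so they are nonnegative. They also satisfy $\log\circ\,\phi\in\mathrm{RV}(p)$ for some $p>0$, so (R1) gives $\phi(z)\ge\exp(z^{p/2})$ for large $z$.

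**Proposition 4.1 (Robust Risk around an Extrapolated Tail).** *Let Assumption 4 and either Assumption 2 or Assumption 3 hold. Consider a sequence of triples $(\beta,\delta,R)$ along which $\beta\to0$ and $\delta$ stays bounded. Suppose that each $R$ has an extrapolated tail with parameters $(u,h,g)$, and that for some $\tau\in(0,1)$,*
$$\frac{\Lambda_Q(u)}{b}\to\tau,\qquad\frac hb\to\tau,\qquad g\to\gamma.\tag{11}$$
*Then, along the sequence,*
$$\begin{aligned}\log\rho_{1-\beta}(\mathcal B_{\phi,\delta}(R))&\sim b/\gamma\sim\log\rho_{1-\beta}(Q)&&\text{under Assumption 2},\\ \rho_{1-\beta}(\mathcal B_{\phi,\delta}(R))&\sim V_Q(b)\sim\rho_{1-\beta}(Q)&&\text{under Assumption 3}.\end{aligned}\tag{12}$$

The first two conditions in (11) say that the true and nominal probabilities of exceeding $u$ are both $\beta^{\tau+o(1)}$. Because the sequence is arbitrary, compactness turns (12) into a uniform statement. This is the main theorem.

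**Theorem 4.1 (Rate Preservation; cf. [7, Theorem 5.1]).** *Let Assumption 4 hold, and let $\Theta\subset(0,1)$ and $\Delta\subset[0,\infty)$ be nonempty compact sets.*

*(i) Under Assumption 2, RPEV-DRO is weakly rate-preserving:*
$$\lim_{\beta\downarrow0}\ \sup_{\theta\in\Theta,\ \delta\in\Delta}\left|\frac{\log\rho_{1-\beta}\big(\mathcal B_{\phi,\delta}(Q_\beta^{(\theta)})\big)}{\log\rho_{1-\beta}(Q)}-1\right|=0.$$

*(ii) Under Assumption 3, RPEV-DRO is strongly rate-preserving:*
$$\lim_{\beta\downarrow0}\ \sup_{\theta\in\Theta,\ \delta\in\Delta}\left|\frac{\rho_{1-\beta}\big(\mathcal B_{\phi,\delta}(Q_\beta^{(\theta)})\big)}{\rho_{1-\beta}(Q)}-1\right|=0.$$

### 4.2. Data Driven Implementation

Let $Z_1,Z_2,\ldots$ be independent with law $Q$. Put $k=k_{n,\theta}=\lfloor n^{1-\theta}\rfloor$, let $Z_{(k)}$ be the $k$th largest of $Z_1,\ldots,Z_n$, and let $\hat\gamma_{n,\theta}$ be an estimate of $\gamma$. The sampled nominal law $\hat Q^{(n,\theta)}$ has an extrapolated tail with parameters
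$$u=Z_{(k)},\qquad e^{-h}=\frac{k-1}{n},\qquad g=\hat\gamma_{n,\theta}.$$
It agrees with the empirical law on $(-\infty,u)$, and its remaining mass sits at $u$. For fixed $M>1$ and $0<c_-<c_+<\infty$, the target levels range over
$$\mathcal T_n=\{c\,n^{-q}:\ q\in[1,M],\ c\in[c_-,c_+]\}.$$

**Theorem 4.2 (Data-Driven Rate Preservation; cf. [7, Theorem 5.2]).** *In the setting of Theorem 4.1, suppose that*
$$\sup_{\theta\in\Theta}|\hat\gamma_{n,\theta}-\gamma|\to0\quad\text{almost surely}.\tag{13}$$
*Then, almost surely, the following convergence holds as $n\to\infty$, uniformly over $(\theta,\delta,\beta)\in\Theta\times\Delta\times\mathcal T_n$:*
$$\frac{\log\rho_{1-\beta}\big(\mathcal B_{\phi,\delta}(\hat Q^{(n,\theta)})\big)}{\log\rho_{1-\beta}(Q)}\to1\qquad\text{under Assumption 2},$$
$$\frac{\rho_{1-\beta}\big(\mathcal B_{\phi,\delta}(\hat Q^{(n,\theta)})\big)}{\rho_{1-\beta}(Q)}\to1\qquad\text{under Assumption 3}.$$

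Condition (13) is also a hypothesis of [7, Theorem 5.2]. Particular estimators are discussed there.

## 5. Conservativeness of Slower Divergences

This section is not needed for Theorems 4.1 and 4.2. It shows that the Hölder bound loses nothing to first order.

**Lemma 5.1 (Lower Bound for Robust Risk).** *Let $\phi$ be finite and convex, and let $m>1$, $1<a<m/(m-1)$ and $\delta>0$. If $\beta$ is small enough and $z=3\beta^{1-a}$ satisfies $\phi(z)\le z^m$, then*
$$\rho_{1-\beta}(\mathcal B_{\phi,\delta}(S))\ge V_S(ab)\qquad\text{for every }S\in\mathcal M(\mathbb R).$$

Lemmas 3.1 and 5.1 meet at the exponent $m/(m-1)$. Together they give the following result.

**Theorem 5.1 (Sharpness of the Growth Condition).** *Let $\phi$ be finite and convex, and let either Assumption 2 or Assumption 3 hold.*

*(i) If $\Delta$ contains a positive radius, then the conclusion of Theorem 4.1 holds if and only if $\phi$ satisfies Assumption 4.*

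*(ii) (Cf. [7, Theorem 4.1].) Suppose that $\log\phi(z)/\log z\to p\in(1,\infty)$. Put $p^*=p/(p-1)$ and fix $\delta>0$. Under Assumption 2 with $p^*/\gamma<\kappa+1$,*
$$\log\rho_{1-\beta}(\mathcal B_{\phi,\delta}(Q))\sim p^*\log\rho_{1-\beta}(Q)\qquad\text{as }\beta\downarrow0.$$
*Under Assumption 3,*
$$\rho_{1-\beta}(\mathcal B_{\phi,\delta}(Q))\sim(p^*)^{1/\gamma}\rho_{1-\beta}(Q)\qquad\text{as }\beta\downarrow0.$$

## Appendix A. Proofs of Main Results

### A.1. Proofs from Section 3

**Proof of Lemma 3.1:** Since $\phi\ge0$, there is a constant $C$ with $z^m\le C+\phi(z)$ for all $z\ge0$. Let $P\in\mathcal B_{\phi,\delta}(S)$, $L=dP/dS$ and $A=(V_S(ax),\infty)$. Then $\int L^m\,dS\le C+\bar\delta$, and $S(A)\le e^{-ax}$ by right-continuity of $\bar F_S$. Hölder's inequality gives
$$P(A)=\int_AL\,dS\le(C+\bar\delta)^{1/m}\,e^{-a(1-1/m)x}.$$
As $a(1-1/m)>1$, the right side is at most $e^{-x}$ for all $x\ge x_0(\phi,m,a,\bar\delta)$. By the definition of a quantile, $V_P(x)\le V_S(ax)$ for these $x$.

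Taking $x=b+Y$ and using (3) gives the last inequality in (8). The first two hold because $Y\ge0$ and $S\in\mathcal B_{\phi,\delta}(S)$. ∎

### A.2. Proofs from Section 4

**Proof of Proposition 4.1:** We apply (8) to both $S=R$ and $S=Q$. Eventually $h<b$, so (10) holds for all $x\ge b$. Also $u\to\infty$, because $\Lambda_Q(u)\to\infty$.

**Case i) Heavy tails.** By (5) and (11), $\log u-h/g=o(b)$. Hence, for both choices of $S$,
$$\sup_{x\ge b}\left|\frac{\log V_S(x)}{x}-\frac1\gamma\right|\to0.\tag{14}$$
For $S=R$ this follows from $\log V_R(x)=x/g+(\log u-h/g)$, and for $S=Q$ it is (5).

Fix $a>1$ with $a^2/\gamma<\kappa+1$. Eventually $e^{x/(a\gamma)}\le V_S(x)\le e^{ax/\gamma}$ for all $x\ge b$, and (8) gives
$$\frac{b}{a\gamma}\le\log\rho_{1-\beta}(S)\le\log\rho_{1-\beta}(\mathcal B_{\phi,\delta}(S))\le\frac{a^2b}{\gamma}+\log E\,e^{a^2Y/\gamma}.$$
The last term is a finite constant by (4). Divide by $b$, pass to the limit, and let $a\downarrow1$.

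**Case ii) Weibull-type tails.** By (6), (11) and (R2), $u\sim V_Q(\Lambda_Q(u))\sim\tau^{1/\gamma}V_Q(b)$. Since $(b/h)^{1/g}\to\tau^{-1/\gamma}$,
$$V_R(b)=u\,(b/h)^{1/g}\sim V_Q(b).\tag{15}$$

Fix $a>1$. For both choices of $S$, eventually $V_S(x)\le a\,V_S(b)(x/b)^{2/\gamma}$ for all $x\ge b$. For $S=R$ this follows from $V_R(x)=V_R(b)(x/b)^{1/g}$, and for $S=Q$ it is (R3). Now (8) gives
$$1\le\frac{\rho_{1-\beta}(S)}{V_S(b)}\le\frac{\rho_{1-\beta}(\mathcal B_{\phi,\delta}(S))}{V_S(b)}\le a^{1+2/\gamma}\,E\big[(1+Y/b)^{2/\gamma}\big].$$
The expectation tends to $1$ by dominated convergence, since $Y$ has all moments. Let $a\downarrow1$ and use (15). ∎

**Proof of Theorem 4.1:** If the claim fails, there is a sequence $(\beta,\theta,\delta)$ with $\beta\to0$ and $(\theta,\delta)\in\Theta\times\Delta$ along which the relevant ratio stays bounded away from $1$. Pass to a subsequence with $\theta\to\tau\in\Theta$. The law $Q_\beta^{(\theta)}$ has $u=V_Q(\theta b)$ and $g=\gamma$, and (7) gives $h=\Lambda_Q(u)\sim\tau b$. So (11) holds, and by Proposition 4.1 the ratio tends to $1$. This is a contradiction. ∎

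**Proof of Theorem 4.2:** For rational $r\in(0,1)$, let
$$N_n(r)=\#\{i\le n:Z_i>V_Q(r\log n)\}.$$
This count is binomial, and by (7) its mean is $\mu_n=n^{1-r+o(1)}$. The Chernoff bound [12, Corollary 4.6] gives
$$\mathbb P\big(|N_n(r)-\mu_n|\ge\mu_n/2\big)\le2e^{-\mu_n/12},$$
which is summable in $n$. By the Borel–Cantelli lemma, almost surely $N_n(r)=n^{1-r+o(1)}$ for every rational $r\in(0,1)$. Fix an outcome for which this and (13) both hold.

Suppose uniform convergence fails at this outcome. Then the relevant ratio stays bounded away from $1$ along some sequence $(n,\theta,\delta,\beta)$ with $n\to\infty$ and $\beta=cn^{-q}\in\mathcal T_n$. Pass to a subsequence with $\theta\to\theta_*\in\Theta$ and $q\to q_*\in[1,M]$. Along it,
$$k=n^{1-\theta_*+o(1)},\qquad h\sim\theta_*\log n,\qquad b\sim q_*\log n,\qquad g\to\gamma.$$

For rationals $0<r<\theta_*<r'<1$, eventually $N_n(r')<k\le N_n(r)$. Since $u=Z_{(k)}$, this says
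$$V_Q(r\log n)<u\le V_Q(r'\log n).$$
Apply the nondecreasing function $\Lambda_Q$, use (7), and let $r,r'\to\theta_*$. We obtain $\Lambda_Q(u)\sim\theta_*\log n$. Thus (11) holds with $\tau=\theta_*/q_*\in(0,1)$, and Proposition 4.1 gives a contradiction. ∎

### A.3. Proofs from Section 5

**Proof of Lemma 5.1:** Let $A=[V_S(ab),\infty)$ and $\pi=S(A)$. By the definition of a quantile, $\pi\ge\beta^a$. For $\beta<1/2$, set
$$P=(1-2\beta)S+2\beta\,S(\,\cdot\mid A).$$
Then $P(A)>\beta$, so $\rho_{1-\beta}(P)\ge V_P(b)\ge V_S(ab)$. It remains to check that $P$ lies in the ball.

The density $dP/dS$ equals $1-2\beta$ off $A$ and lies in $[1,1+2\beta/\pi]$ on $A$. Since $\phi$ is convex and nonnegative with $\phi(1)=0$, both $\phi(1+t)$ and $\phi(1+t)/t$ are nondecreasing in $t>0$. Therefore
$$\begin{aligned}\int\phi\Big(\frac{dP}{dS}\Big)dS&\le\phi(1-2\beta)+\pi\,\phi(1+2\beta/\pi)\\&\le\phi(1-2\beta)+\beta^a\phi(1+2\beta^{1-a})\\&\le\phi(1-2\beta)+3^m\beta^{\,m-a(m-1)},\end{aligned}$$
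where the last step uses $1+2\beta^{1-a}\le z$. This bound does not depend on $S$. It tends to $0$ with $\beta$, because $\phi$ is continuous at $1$ and $a(m-1)<m$. ∎

**Proof of Theorem 5.1:** The asymptotics of $\rho_{1-\beta}(Q)$ in (12), and the relations (14) and (15), do not involve $\phi$. We may therefore use them here.

**i)** Sufficiency is Theorem 4.1. If Assumption 4 fails, there are $m>1$ and $z_j\to\infty$ with $\phi(z_j)\le z_j^m$. Fix $a\in(1,m/(m-1))$, $\theta\in\Theta$ and a positive $\delta\in\Delta$. Let $\beta\to0$ through the solutions of $3\beta^{1-a}=z_j$, and put $R=Q_\beta^{(\theta)}$. By Lemma 5.1, the robust risk is eventually at least $V_R(ab)$.

For heavy tails, (14) gives $\log V_R(ab)\sim a\log\rho_{1-\beta}(Q)$. For Weibull-type tails, (10) and (15) give $V_R(ab)\sim a^{1/\gamma}\rho_{1-\beta}(Q)$. Since $a>1$, the conclusion of Theorem 4.1 fails in both cases.

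**ii)** Let $1<a<p^*<a'$. Apply Lemma 5.1 with $m$ slightly above $p$, and Lemma 3.1 with $m$ slightly below $p$. For small $\beta$,
$$V_Q(ab)\le\rho_{1-\beta}(\mathcal B_{\phi,\delta}(Q))\le E\,V_Q\big(a'(b+Y)\big).$$

For heavy tails, choose $a'$ and $\lambda$ with $a'/\gamma<\lambda<\kappa+1$. By (5), the logarithm of the left side is asymptotic to $ab/\gamma$. The right side is eventually at most $e^{\lambda b}E\,e^{\lambda Y}$, and the expectation is finite by (4). Let $a\uparrow p^*$, $a'\downarrow p^*$ and $\lambda\downarrow p^*/\gamma$, and compare with $\log\rho_{1-\beta}(Q)\sim b/\gamma$.

For Weibull-type tails, divide by $V_Q(b)\sim\rho_{1-\beta}(Q)$. The left side tends to $a^{1/\gamma}$. On the right, the integrand tends to $(a')^{1/\gamma}$ by (R2), and for large $b$ it is at most $2(a'(1+Y))^{2/\gamma}$ by (R3). By dominated convergence, the right side tends to $(a')^{1/\gamma}$. Let $a\uparrow p^*$ and $a'\downarrow p^*$. ∎
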